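\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Js}{J^{\star}}
\newcommand{\Jmf}{\hat J^{\mathrm{MF}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sJ}{\mathsf{J}}

\title{Exact Asymptotics of Ising Pseudolikelihood\\ With and Without Symmetry}
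\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum pseudolikelihood is the standard method for fitting an Ising model. When the number of samples is proportional to the number of spins, its error has been computed only by the replica method, and only after the symmetry of the coupling matrix is dropped so that the problem splits into logistic regressions. We determine the exact asymptotics of both the symmetric estimator and the split one, for samples from the Sherrington--Kirkpatrick model at inverse temperature $0<\beta<1/4$. Each has an explicit threshold on the number of samples per spin. Below it there is no bounded maximizer. Above it the estimator exists and equals a multiple of the inverse sample covariance plus an orthogonal noise term, and its error is given by three scalar equations. In particular, both estimators are strictly less correlated with the true couplings than the naive mean-field estimator is.
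\end{abstract}

\section{Introduction}

The inverse Ising problem asks for a symmetric matrix $\Js\in\R^{n\times n}$ with zero diagonal, given independent samples $x^1,\dots,x^m\in\{\pm1\}^n$ from the law proportional to $\exp(x^\T\Js x/2)$. The likelihood contains an intractable normalizing constant, so one usually maximizes Besag's pseudolikelihood \cite{besag}. With $J_i$ denoting the $i$-th row of $J$, this means solving
\begin{equation}\label{eq:pl}
\min_{J\in\cJ_k}\ L(J)=\sum_{i=1}^n L_i(J_i),\qquad L_i(w)=\frac1m\sum_{\mu=1}^m\ell\big(x_i^\mu\ip{w}{x^\mu}\big),\qquad \ell(h)=\log(1+e^{-2h}).
\end{equation}
Two versions are in use \cite{hofling,ravikumar,aurell}. The \emph{nodewise} estimator minimizes over the space $\cJ_1$ of all matrices with zero diagonal, which gives $n$ separate logistic regressions. The \emph{joint} estimator minimizes over the subspace $\cJ_2$ of symmetric matrices.

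We study \eqref{eq:pl} for the Sherrington--Kirkpatrick (SK) model in the proportional regime:
\begin{equation}\label{eq:model}
\Js=\beta W/\sqrt n,\qquad m=\lfloor\alpha n\rfloor,\qquad 0<\beta<1/4,\quad \alpha>1,\quad n\to\infty .
\end{equation}
Here $W$ is symmetric with zero diagonal and independent $N(0,1)$ entries above the diagonal. The error per row is then of constant order, so comparing estimators requires the constants.

For logistic regression with Gaussian covariates, such constants were found by Sur and Cand\`es \cite{sur,candes}. Their methods do not apply to the joint estimator. It has about $n^2/2$ unknowns and $nm$ loss terms, all built from the same $nm$ bits. Each bit is the response in one term and a covariate in $n-1$ others, and the bits within a sample are dependent.

\paragraph{Main Contributions} Let $X\in\{\pm1\}^{n\times m}$ have the samples as columns, let $\hat C=XX^\T/m$, and let $\off(\cdot)$ set the diagonal to zero. The naive mean-field estimator, scaled to remove its bias, is
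\[
\Jmf=-(1-1/\alpha)\off(\hat C^{-1}).
\]
\begin{itemize}
\item We find explicit thresholds $\alpha_2(\beta)<\alpha_1(\beta)$ for the joint and nodewise estimators. Above its threshold an estimator exists with high probability. Below it, the estimator either fails to exist or has diverging rows.
\item Above the threshold we prove that $\hat J=\gamma\Jmf+N$, where $N$ is asymptotically orthogonal to $\Js$ and $\Jmf$. We compute $\gamma$ and the size of $N$, and hence the exact error. The noise $N$ never vanishes, so pseudolikelihood loses to a rescaled matrix inversion even when symmetry is imposed.
\end{itemize}

\paragraph{Related Work} The closest work is by Bachschmid-Romano and Opper \cite{bro} and Berg \cite{berg}. They computed learning curves of nodewise estimators for dense models by nonrigorous replica and cavity arguments; see \cite{abbara} for sparse models. It is predicted in \cite{bro} that a suitably scaled quadratic cost outperforms pseudolikelihood. We prove this under \eqref{eq:model}. For the joint estimator we know of no earlier formula, rigorous or heuristic. Rigorous guarantees for learning the SK model \cite{anari,gaitonde,chandra} give polynomial sample bounds and do not identify constants. Exact results for logistic regression cover Gaussian designs and Gaussian mixtures \cite{sur,candes,deng}. The symmetry constraint also arises in the storage of independent uniform patterns, which was studied by the replica method for diluted networks in \cite{ggy} and numerically in \cite{hillar}.

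Our proof expands random matrices in graph polynomials. Entrywise rules of this kind appear in the work of Jones and Pesenti \cite{jones} and in Male's traffic theory \cite{male}. The matrix rule is that of Voiculescu's free Fock space \cite{voiculescu}. Related expansions gave the sharp ellipsoid fitting threshold in \cite{ellipsoid}. These tools require independent inputs. To apply them to Gibbs samples we use the decomposition of Bauerschmidt and Bodineau \cite{bb}, together with the planted model as used by El Alaoui, Montanari and Sellke \cite{ams}.

\section{Transferring Ising Samples to Gaussian Ones}\label{sec:transfer}

Write $\circ$ for the entrywise product. Problem \eqref{eq:pl} minimizes a separable function over the random subspace $\{X\circ(JX):J\in\cJ_k\}$. This section describes the limit of the projection onto that subspace. We assume \eqref{eq:model} throughout. Positive constants $c,C$ depend only on $\alpha,\beta$ and may change from line to line. ``With high probability'' (w.h.p.) refers to the joint law of $(\Js,X)$. We work on the event $\|\Js\|\le\beta+1/4<1/2$, which holds w.h.p.

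\subsection{Geometry of the samples}

Put $M=\Js+I/2$, whose spectrum lies in $[c,1-c]$. For a sample $x$, let $\phi=Mx+M^{1/2}g$ with $g\sim N(0,I)$. As observed in \cite{bb}, the spins are independent given $\phi$, with means $\tanh\phi_i$, and $\phi$ has density proportional to
\begin{equation}\label{eq:hs}
\exp\Big(-\tfrac12\phi^\T M^{-1}\phi+\sum_i\log\cosh\phi_i\Big).
\end{equation}
The negative logarithm of this density has Hessian between $cI$ and $CI$.

\begin{lem}\label{lem:geometry}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] $\|X\|\le C\sqrt n$.
\item[(b)] Every unit vector $w$ has $|\ip{w}{x^\mu}|\ge c$ for at least $cm$ samples. In particular, $\hat C\succeq cI$.
\item[(c)] For every $i$, every unit vector $w$ with $w_i=0$ and at most $cn$ nonzero entries has $x^\mu_i\ip{w}{x^\mu}\le-c$ for at least $cm$ samples.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
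Condition on $\Js$ and fix a unit vector $w$. The variable $\ip{w}{\tanh\phi}$ is centered and subgaussian by strong log-concavity. Given $\phi$, so is $\ip{w}{x-\tanh\phi}$, by Hoeffding's inequality. Hence $\ip wx$ is $C$-subgaussian, and a net argument gives (a). By (a),
\begin{equation}\label{eq:net}
\#\{\mu:|\ip{w-w'}{x^\mu}|>u\}\le Cm\|w-w'\|^2/u^2 .
\end{equation}
Since $\E\phi_i^2\le C$, we have $\E\ip wx^2\ge\sum_iw_i^2\,\E\cosh^{-2}\phi_i\ge c$. The Paley--Zygmund inequality then gives $\Pr(|\ip wx|\ge c)\ge c$.

If $w_i=0$, the event $\{|\ip wx|\ge c,\ |(\Js x)_i|\le C\}$ has probability at least $c$ and does not involve $x_i$. On it, both values of $x_i$ have conditional probability at least $c$. Thus $\Pr(x_i\ip wx\le-c)\ge c$.

For fixed $w$, the conclusions of (b) and (c) therefore fail with probability at most $e^{-cm}$. The vectors within distance $\eta$ of an $\eta n$-sparse unit vector have a $2\eta$-net of $\exp(Cn\eta\log(1/\eta))$ sparse unit vectors. For small $\eta$, a union bound and \eqref{eq:net} prove (c), and prove (b) for these vectors.

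For the remaining unit vectors we follow \cite{rv}. Each has at least $cn$ entries of magnitude in $[c/\sqrt n,C/\sqrt n]$. With probability $1-o(1)$ we have $\|\phi\|^2\le Cn$, and then half of these coordinates have $|\phi_i|\le C$. The Berry--Esseen theorem, conditionally on $\phi$ and the other spins, gives $\Pr(|\ip wx|\le u)\le Cu+o(1)$.

Fix $\epsilon>0$ with $(1-2\epsilon)\alpha>1$, and take a $t$-net of at most $(3/t)^n$ such vectors. Choose $K$ so that the right side of \eqref{eq:net} is at most $\epsilon m$ when $\|w-w'\|\le t$ and $u=Kt$. The probability that some net vector has $|\ip{w}{x^\mu}|\le2Kt$ for more than $(1-2\epsilon)m$ samples is at most $(3/t)^n2^m(CKt)^{(1-2\epsilon)m}$. This tends to zero for small fixed $t$, which completes (b).
\end{proof}

\subsection{A limit space for random matrices}

Let $\xi_0,\xi_1,\dots$ be independent $n\times m$ standard Gaussian matrices, independent of $W$. A \emph{diagram} has finitely many vertices, each of type \emph{spin} or \emph{sample}. Two distinct vertices are its ordered \emph{terminals}, and the others are \emph{internal}. Each spin--spin pair carries an orthonormal Hermite polynomial in $W$ as its label. Each spin--sample pair carries an orthonormal multivariate Hermite polynomial in the $\xi_r$. The pairs with nonconstant labels are the edges. Diagrams are taken up to isomorphisms that preserve types, labels and terminals.

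For a diagram $G$ with $d$ internal vertices, define
\[
Z_G(i,j)=n^{-d/2}\sum_{\iota}\ \prod_{\{u,u'\}}\big(\text{label of }\{u,u'\}\text{ evaluated at the entry }(\iota(u),\iota(u'))\big).
\]
The sum is over maps $\iota$ that send spins injectively to $[n]$, samples injectively to $[m]$, and the terminals to $i$ and $j$. If no internal vertex is isolated, two summands are orthogonal unless their maps have the same image. Together with Gaussian hypercontractivity \cite{janson}, this gives
\begin{equation}\label{eq:basic}
\|Z_G(i,j)\|_{L^q}=O(1)\quad\text{for every fixed }q<\infty .
\end{equation}

We use the following recursively defined diagrams.
\begin{itemize}
\item A \emph{letter} is the single edge $\sw$ with label $W$, a block, or the transpose of a block. Transposition swaps the terminals.
\item A \emph{word} is a sequence of letters glued in series, at vertices called junctions.
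\item A \emph{bundle} has a spin and a sample as terminals. It consists of a label on this pair and finitely many words of length at least two, glued in parallel.
\item A \emph{block} is a bundle that has a nonconstant terminal label or at least two words.
\end{itemize}
By induction, every vertex of a word lies on a simple path between its terminals, and only junctions separate the terminals. Hence deleting a terminal leaves a connected graph, and deleting a junction leaves two components. A word of length at least two has a connected interior.

Let $\cH$ be the $L^2$ space of the following independent centered Gaussian variables. There is a standard one for each $r$, again written $\xi_r$. There is one variable $g_G$ for each spin-to-sample word $G$ of length at least two, with variance $|\Aut G|\,\alpha^{\#\{\text{internal samples}\}}$. We identify the bundle with label $f$ and words $G_1,\dots,G_j$ with $f(\xi)\,{:}g_{G_1}\cdots g_{G_j}{:}$, where the colons denote the Wick product. The bundles form an orthogonal basis of $\cH$. The nonconstant bundles are exactly the spin-to-sample words, and they span the mean-zero subspace $\cH_0$.

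Extend $G\mapsto Z_G$ linearly, and put $M_G=Z_G/\sqrt n$ and $M_\emptyset=I$.

\begin{lem}\label{lem:rules}
(a) For bundles $G,H$ with product $G\cdot H$ in $\cH$, the entries of $Z_G\circ Z_H-Z_{G\cdot H}$ are $O(n^{-1/2})$ in every $L^q$.

(b) For words $G,H$ of compatible types,
\begin{equation}\label{eq:table}
M_GM_H=\sum_{G=G'D,\ H=D^\T H'}\kappa(D)\,M_{G'H'}+R,\qquad \|R\|_F=O(1)\text{ in every }L^q .
\end{equation}
The words $D,G',H'$ may be empty. The weight $\kappa$ is multiplicative over letters, with $\kappa(\sw)=1$, and with $\kappa(B)=\alpha\|B\|_{\cH}^2$ and $\kappa(B^\T)=\|B\|_{\cH}^2$ for a block $B$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
In either product, group the pairs of maps by the matching that records which vertices of $G$ and $H$ receive equal indices. Expand products of labels in the Hermite basis. Suppose a resulting term has $j$ matched pairs and $l$ isolated internal vertices. Each isolated vertex contributes a factor $n+O(1)$ or $\alpha n+O(1)$. By \eqref{eq:basic}, the term has size $O(n^{(l-j)/2})$ on the scale of the matrices $Z$. An edge can disappear only if both diagrams contain it with the same label.

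(a) Only matched vertices can become isolated, so $l\le j$. Equality means that the matching is an isomorphism between some words of $G$ and some words of $H$. Each paired word contributes the variance of its Gaussian. This is the multiplication formula for Wick products.

(b) Let $u$ be the common terminal that is summed over. Let $U$ consist of $u$ and the $j$ matched vertices, which may include outer terminals. Consider first off-diagonal entries. The empty matching gives $M_{GH}$, so let $j\ge1$.

All isolated internal vertices lie in $U$, and so do their neighbors in $G$ and in $H$. If $l=j+1$, then $U$ is closed under adjacency in $G$ and omits the outer terminal. This contradicts connectedness. If $l=j$, exactly one vertex $u'\in U$ is not an isolated internal vertex. Since $G-u$ is connected, $u'\ne u$. Therefore $u'$ is a junction or the outer terminal of $G$, and $U$ spans the suffix $D$ of $G$ starting at $u'$. In the same way $U$ spans a prefix of $H$, which must be $D^\T$. Summing over isomorphisms and over the indices of the isolated vertices gives $\kappa(D)M_{G'H'}$. All other terms have $l<j$ and contribute $O(1/n)$ per entry.

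On the diagonal the two outer terminals coincide, and a term of $M_GM_H$ has size $O(n^{(l-j-1)/2})$. Deleting the outer terminal leaves each word connected, so $l=j+1$ forces $H=G^\T$. This case contributes $\kappa(G)I$. The other terms contribute $O(n^{-1/2})$ per diagonal entry.
\end{proof}

Give sequences of random matrices the seminorm $\limsup_n(\E\|A_n\|_F^2/n)^{1/2}$. For each matrix shape, let $\cM$ be the closed span of the sequences $M_G$, modulo null sequences. It is complete by a diagonal argument. By \eqref{eq:table}, it is a Hilbert space with the words as an orthogonal basis.

We say that arrays $F_n\in\R^{n\times m}$ \emph{represent} $F\in\cH$ if $(F_n-\E F)/\sqrt n$ is the element of $\cM$ with the same word expansion as $F-\E F$. An element of $\cM$ is \emph{bounded} if it has a representative with uniformly bounded operator norm. By uniform integrability, setting a representative to zero on events of vanishing probability does not change the element. We do this whenever a bound holds only w.h.p.

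\begin{lem}\label{lem:closure}
(a) If finitely many arrays represent $F^1,\dots,F^j$, their entries at a uniformly random position converge jointly in law to $(F^1,\dots,F^j)$. Representation commutes with entrywise Lipschitz functions, and with entrywise products in which one factor has bounded entries.

(b) $\cM$ is closed under transposition, under $\off$, and under multiplication on either side by a bounded element $A$. If $A^{(l)}\to A$ and $B^{(j)}\to B$ are finite combinations of words, then $AB=\lim_j\lim_lA^{(l)}B^{(j)}$.

(c) If $A,B\in\cM$ have $n$ rows, then $n^{-1}\sum_i\E|\ip{(A_n)_i}{(B_n)_i}-\ip AB_{\cM}|\to0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
(a) By Lemma \ref{lem:rules}(a), the entries of the generating arrays converge to their Gaussian variables in moments, and hence in law. For polynomials $F,Q\in\cH$ and Lipschitz $f$, the mean square of $f(Z_F)-Z_Q$ therefore tends to $\|f(F)-Q\|^2$. The same holds in several variables. Density of polynomials finishes the Lipschitz case, and truncation handles products.

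(b) The map $\off$ deletes the empty word. For products, suppose all words satisfy $\|M_G\|=O(n^\epsilon)$ in every $L^q$, as they do for $\epsilon=1/2$. Applying \eqref{eq:table} to $M_GM_G^\T$ gives the same bound with $\epsilon/2$. So the bound holds for all $\epsilon>0$, and the remainders in \eqref{eq:table} stay negligible in any fixed number of multiplications.

The rule \eqref{eq:table} makes multiplication by a fixed word a bounded operator on $\cM$. Indeed, it is a finite sum of maps that replace one fixed suffix by another. For a finite combination $B$ of words, it follows that $\lim n^{-1}\E\tr(B_nB_n^\T)^q\le CK_B^{2q}$ for some $K_B$ and all $q$. The part of $B_n$ with singular values above $2K_B$ thus vanishes in the normalized Schatten $4$-norm. For each $l$, the sequence $A-A^{(l)}$ is bounded in that norm. H\"older's inequality gives
\[
\|(A-A^{(l)})B\|_{\cM}\le2K_B\|A-A^{(l)}\|_{\cM}.
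\]
This proves the inner limit. The outer limit holds because $A$ is bounded.

(c) For words, take the diagonal of \eqref{eq:table}. The general case follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The samples in the limit space}

Let $\cH_1\subset\cH$ be the closed span of the bundles with no internal sample vertex. It is the $L^2$ space of a subfamily of the generators. Let $\cG_2$ be the closed span of the remaining generators $g_G$, which are independent of $\cH_1$. Let $\tau$ denote expectation under the semicircle law on $[-2\beta,2\beta]$, and put $\Sigma(y)=(1+\beta^2-y)^{-1}$.

By \eqref{eq:table}, for any block $B$ the word $\sw^jB$ equals $U_j(\Js/\beta)B$. Here the $U_j$ are the orthonormal polynomials of the standard semicircle law.

\begin{lem}\label{lem:samples}
The data $X$ can be coupled with the $\xi_r$ so that $X$ represents a symmetric sign $x\in\cH_1$. Define $\sJ F=x\cdot\Js(xF)$ whenever $\E[xF]=0$. There is a closed space $\cG\supset x\cG_2$ of jointly Gaussian centered variables, independent of $x$, with the following property. If $\cS$ is the sum of its Wiener chaoses of order at least two, then for every polynomial $q$ and every $s\in\cS$,
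\begin{equation}\label{eq:J}
q(\sJ)s\in\tau(q)\,s+\cG,\qquad q(\sJ)1\in\tau(q\Sigma)+\cG .
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:samples}]
\emph{Step 1: the coupling.} For each column, run the stationary Langevin diffusion of \eqref{eq:hs},
\[
d\phi=(-M^{-1}\phi+\tanh\phi)\,dt+\sqrt2\,dB_t,\qquad t\le0 .
\]
Use $\xi_1,\xi_2,\dots$ as the Haar coefficients of the Brownian motions. With $\Phi$ the standard normal distribution function, set $X=\operatorname{sign}(\tanh\phi(0)+1-2\Phi(\xi_0))$ entrywise. This has the required law.

Start the Euler scheme from zero at time $-T$, with $T$ an integer and step $2^{-l}$. By strong convexity and Gronwall's inequality, its root mean square error per entry is at most $Ce^{-cT}+C_T2^{-l/2}$, uniformly in $n$. The iterates are odd in the noise, and $M^{-1}$ is a uniform limit of polynomials in $\Js$. By Lemma \ref{lem:closure}, the iterates represent elements of $\cH_1\cap\cH_0$, and therefore so does $\phi(0)$. Since $\Phi(\xi_0)$ is uniform and independent of $\phi(0)$, the sign can be approximated by Lipschitz functions uniformly in $n$. Hence $X$ represents some $x\in\cH_1$.

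\emph{Step 2: one sample.} On column $\mu$, the operator $\sJ$ is multiplication by $\tilde J=\operatorname{diag}(x^\mu)\Js\operatorname{diag}(x^\mu)$. Let $\mathcal Z$ be the partition function. Reweighting the law of $(\Js,x^\mu)$ by $\mathcal Z/\E\mathcal Z$ gives the planted law. For $\beta<1$, $\log(\mathcal Z/\E\mathcal Z)$ converges in law to a Gaussian \cite{alr}. Events of vanishing planted probability therefore have vanishing probability in our model. Under the planted law, the entries of $\tilde J$ above the diagonal are independent $N(\beta^2/n,\beta^2/n)$. Up to $o(1)$ in operator norm,
\[
\tilde J=\beta A+\beta^2\mathbf 1\mathbf 1^\T/n,
\]
where $A$ is a GOE matrix with off-diagonal variance $1/n$.

We use state evolution in the following form \cite{jm,bmn}. Let $f_0=1$, let $f_t:\R^t\to\R$ be Lipschitz, and iterate
\[
z_{t+1}=Af_t(z_1,\dots,z_t)-\sum_{j=1}^t\E[\partial_jf_t]\,f_{j-1}(z_1,\dots,z_{j-1}).
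\]
The empirical law of any finite number of iterates converges in probability to that of centered Gaussians with $\E z_{t+1}z_{t'+1}=\E f_tf_{t'}$. All expectations here refer to this Gaussian law.

Let the $f_t$ list the sines and cosines of rational linear forms, without linear dependencies, in an order such that $f_t$ uses only the first $t$ variables. Run the same recursion in $\cH_1$, with $Af$ replaced by $(\sJ f-\beta^2\E f)/\beta$. The corresponding arrays do not change under $X\mapsto-X$. So the iterates are independent of $x$, and the recursion is well defined. By Lemma \ref{lem:closure}(a) and the comparison with the planted law, they have the Gaussian law above.

Let $\cG_1$ be their closed span. The $f_t$ span a dense subspace of $L^2(\sigma(\cG_1))$. Hence $\Gamma f_t=z_{t+1}$ defines an isometry of that space onto $\cG_1$. Gaussian integration by parts gives $\Gamma^*f_t=\sum_j\E[\partial_jf_t]f_{j-1}$, so
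\[
\sJ F=\beta(\Gamma+\Gamma^*)F+\beta^2\E F .
\]
Suppose $s$ lies in the chaoses of $\cG_1$ of order at least two. Then $\Gamma^*s=0$, and $U_j(\sJ/\beta)s=\Gamma^js\in\cG_1$ for $j\ge1$. This gives the first part of \eqref{eq:J} for such $s$.

On the orthonormal sequence $1,\Gamma1,\Gamma^21,\dots$, the operator $\sJ$ is tridiagonal. Its off-diagonal entries are $\beta$ and its diagonal is $(\beta^2,0,0,\dots)$. Let $G(\zeta)=\tau((\zeta-y)^{-1})$. The spectral measure of the vector $1$ then has Cauchy transform $G/(1-\beta^2G)$. We have $|\beta^2G|\le\beta<1$ everywhere, and $|1-\beta^2G(y+i0)|^2=1+\beta^2-y$ on $[-2\beta,2\beta]$. This measure therefore has density $\Sigma$ with respect to the semicircle law, which proves the second part of \eqref{eq:J}.

\emph{Step 3: all samples.} Put $\cG=\cG_1\oplus x\cG_2$. This is a Gaussian space independent of $x$. It remains to check \eqref{eq:J} for a Wick monomial $s\in\cS$ with $j\ge1$ factors $xg_{G}\in x\cG_2$. Write $xs=u\,{:}g_{G_1}\cdots g_{G_j}{:}$ with $u\in\cH_1$. If $j=1$, then $u$ is a nonconstant Wick monomial of $\cG_1$, so $\E u=0$. In every case, expanding $u$ in bundles shows that $xs$ is in the closed span of the blocks $B$ that have an internal sample vertex. For these blocks, $\sw^lB\in\cG_2$ for all $l\ge1$. This proves \eqref{eq:J}.
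\end{proof}

Let $\cX:\cJ_k\to\R^{n\times m}$ be the map $J\mapsto JX$. Write $\cX^+$ for its pseudoinverse and $\Pi=\cX\cX^+$ for the projection onto its range. The adjoint $\cX^*Y$ is $\off(YX^\T)$, symmetrized if $k=2$. By Lemma \ref{lem:geometry}, $\cX^*\cX/n$ has spectrum in $[c,C]$, so its inverse is a uniform limit of polynomials in it. By Lemma \ref{lem:closure}(b), we obtain a bounded map $\cX^+:\cH_0\to\cM$ and an orthogonal projection $\Pi$ on $\cH_0$. In the same way, $\Jmf\in\cM$.

Let $\rho$ be the generalized Marchenko--Pastur law with aspect ratio $1/\alpha$ whose population spectrum is the law of $\Sigma(y)$ under $\tau$ \cite{silverstein}. Define
\begin{equation}\label{eq:constants}
\delta=\frac1{k\alpha},\qquad\theta=\frac{1+\alpha\beta^2}{\alpha(1+\beta^2)},\qquad
\Lambda_1=\int\frac{\rho(d\lambda)}{\lambda}=\frac{\alpha(1+\beta^2)}{\alpha-1},\qquad
\Lambda_2=\iint\frac{2\,\rho(d\lambda)\rho(d\lambda')}{\lambda+\lambda'} .
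\end{equation}

\begin{thm}\label{thm:projection}
Let $PF=x\,\Pi(xF)$, and let $s\in\cS$.
\begin{enumerate}
\item[(a)] $P1\in\theta+\cG$ and $Ps\in\delta s+\cG$.
\item[(b)] $\cX^+x=\Jmf/(1+\beta^2)$. In $\cM$, the error $\Jmf-\Js$ is orthogonal to $\Js$ and has squared norm $(1+\beta^2)^2/(\alpha-1)$.
\item[(c)] $\cX^+(xs)$ is orthogonal to $\Js$ and $\Jmf$, and has squared norm $\delta\Lambda_k\|s\|^2$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:projection}]
Assume $\|s\|=1$. Let $\cK\subset\cH_0$ be the closed span of the words $\sw^jB$, with $j\ge0$ and $B$ a block. Every other spin-to-sample word has a sample junction, so $\cH_0\ominus\cK\subset\cG_2$. Identify $\cK$ with $L^2(\tau;\ell^2)$, where $\Js$ acts as multiplication by $y$. Put
\[
E_1=\Sigma(\Js)^{-1/2}x,\qquad E_2=xs .
\]
Both lie in $\cK$, by Steps 1 and 3 above. By \eqref{eq:J}, $\ip{E_a}{q(\Js)E_b}=\tau(q)\mathbf 1_{a=b}$ for every polynomial $q$. So $E_1(y)$ and $E_2(y)$ are orthonormal in $\ell^2$ for almost every $y$. Let $E_3(y)$ be any measurable choice of a third orthonormal vector.

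\emph{A Gaussian model.} Enumerate the normalized blocks, and replace the $r$-th one by the single edge $\xi_r$ wherever it is a letter of a word. This defines an isometry $\cU:\cM\to\cM$ that fixes $\Js$. The rule \eqref{eq:table} depends on the blocks only through their norms. So $\cU$ commutes with transposition, $\off$ and products of finite combinations. By Lemma \ref{lem:closure}(b), $\cU(AB)=\cU A\,\cU B$ whenever $A$ and $\cU A$ are bounded.

Approximate $(E_1,E_2,E_3)$ in $L^2(\tau)$ by step functions $(e_{ar}(y))$ whose values are finitely supported orthonormal triples. The arrays $\sum_re_{ar}(\Js)\xi_r$, for $a=1,2,3$, are independent standard Gaussian matrices, independent of $\Js$. By a diagonal argument, the $\cU E_a$ have representatives $\tilde E_a$ with exactly these properties.

Thus $\cU x$ is represented by $\tilde X=\Sigma(\Js)^{1/2}\tilde E_1$, whose singular values lie in $[c\sqrt n,C\sqrt n]$ w.h.p. Hence $\cU$ carries $\cX^+$, $\Pi$ and $\Jmf$ to their analogues for $\tilde X$. We compute all inner products in this Gaussian model.

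(b) Put $Q=(1-1/\alpha)\hat C^{-1}$ and $K=\Sigma(\Js)^{-1}=(1+\beta^2)I-\Js$. In the Gaussian model, the inverse Wishart moment formulas \cite{rosen} give
\[
\E[Q\mid\Js]=(1+o(1))K,\qquad \frac1n\E[\tr Q^2\mid\Js]=\frac{\tr K^2}n+\frac{(\tr K/n)^2}{\alpha-1}+o(1).
\]
So $Q-K$ is orthogonal to $I$ and $\Js$, and has squared norm $(1+\beta^2)^2/(\alpha-1)$. It follows that
\[
\Jmf=(1+\beta^2)I-Q=\Js-(Q-K)\quad\text{in }\cM .
\]
The residual $X-\Jmf X/(1+\beta^2)$ equals $QX/(1+\beta^2)$ in the limit. It is annihilated by $\cX^*$, because $QXX^\T$ is a multiple of $I$. This proves (b), and also gives $\ip x{\Pi x}=1-(1-1/\alpha)/(1+\beta^2)=\theta$.

(a) The matrix $\tilde E_2$ is centered and independent of $(\Js,\tilde E_1,\tilde E_3)$. Hence $\Pi E_2$ is orthogonal to $q(\Js)E_1$ and $q(\Js)E_3$ for all $q$. Since $E_3$ was arbitrary, the component of $\Pi E_2$ in $\cK$ is $f(\Js)E_2$ for some $f\in L^2(\tau)$. Its other component lies in $\cG_2$. By \eqref{eq:J}, $Ps\in\R s+\cG$. The coefficient of $s$ is
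\[
\ip{E_2}{\Pi E_2}=\lim_{n\to\infty}\frac{\dim\cJ_k}{nm}=\delta .
\]
Likewise, $\Pi x$ is orthogonal to $q(\Js)E_2$ and $q(\Js)E_3$. Its component in $\cK$ is therefore of the form $f(\Js)x$. By \eqref{eq:J}, $P1\in\R+\cG$, and the constant is $\theta$.

(c) Orthogonality follows again from the independence of $\tilde E_2$. The squared norm is the limit of $n^{-1}\E\tr(\cX^*\cX)^{-1}$. Let $\lambda_i$ be the eigenvalues of $\hat C$. Without the zero-diagonal constraint, the eigenvalues of $\cX^*\cX$ are $m\lambda_i$ with multiplicity $n$ if $k=1$, and $m(\lambda_i+\lambda_j)/2$ for $i\le j$ if $k=2$. The constraint has codimension $n$, so by interlacing it does not affect the limit. The empirical law of the $\lambda_i$ converges to $\rho$, and the limit is $\delta\Lambda_k$.
\end{proof}

By Theorem \ref{thm:projection}(a), the limit of \eqref{eq:pl} depends on only two numbers. The strength of the couplings enters through $\theta$, and the symmetry constraint enters through $\delta$.

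\section{Exact Asymptotics for Pseudolikelihood}\label{sec:results}

\subsection{The threshold and the scalar equations}

Let $z\sim N(0,1)$ and put
\[
\omega=\frac{\alpha-1}{(1+\alpha\beta^2)(k\alpha-1)}\in(0,1).
\]
Let $t$ be the unique solution of $t=(1-\omega)\,\E(z+t)_+$.

\begin{lem}\label{lem:scalar}
There are numbers $1<\alpha_2(\beta)<\alpha_1(\beta)<\infty$ such that $\Phi(-t)<1/(k\alpha)$ for $\alpha<\alpha_k(\beta)$, and $\Phi(-t)>1/(k\alpha)$ for $\alpha>\alpha_k(\beta)$.

For $\alpha>\alpha_k(\beta)$, there is a unique triple $(\nu,\sigma,\chi)$ with $\sigma,\chi>0$ such that the function $h(z)$ defined by $h+\chi\ell'(h)=\nu+\sigma z$ satisfies
\begin{equation}\label{eq:system}
\nu=(1-\omega)\,\E h,\qquad \E[zh]=(1-\delta)\sigma,\qquad (1-\delta)\sigma^2=\omega(\E h)^2+\Var h .
\end{equation}
\end{lem}

We prove Lemma \ref{lem:scalar} in Section \ref{sec:scalar}. For example, $\alpha_1(0.2)\approx2.05$ and $\alpha_2(0.2)\approx1.66$. From the solution, which depends on $k$, define
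\[
\gamma=\frac{\E h}{\beta^2+1/\alpha},\qquad \Delta=k\alpha\Lambda_k\big(\Var h-(\E[zh])^2\big).
\]
We have $\gamma>0$ because $\omega\E h=-\chi\E\ell'(h)>0$. We have $\Delta>0$ because $h$ is not affine.

\subsection{The joint and nodewise estimators}

\begin{thm}[Above the threshold]\label{thm:above}
Assume \eqref{eq:model} and $\alpha>\alpha_k(\beta)$, and fix a spin $i$. If $k=2$, then w.h.p.\ \eqref{eq:pl} has a unique minimizer $\hat J$. If $k=1$, then w.h.p.\ its $i$-th regression has a unique minimizer $\hat J_i$. In both cases, $N_i=\hat J_i-\gamma\Jmf_i$ satisfies
\[
\ip{N_i}{\Js_i}\to0,\qquad\ip{N_i}{\Jmf_i}\to0,\qquad\|N_i\|^2\to\Delta
\]
in probability. Consequently, in probability,
\begin{equation}\label{eq:error}
\|\hat J_i-\Js_i\|^2\ \longrightarrow\ (\gamma-1)^2\beta^2+\gamma^2\frac{(1+\beta^2)^2}{\alpha-1}+\Delta .
\end{equation}
\end{thm}

\begin{thm}[Below the threshold]\label{thm:below}
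Assume \eqref{eq:model} and $\alpha<\alpha_k(\beta)$. Then $\inf_{J\in\cJ_k}L(J)/n\to0$ in probability. For every fixed $i$ and $K$, the probability that $\hat J_i$ exists and has norm at most $K$ tends to zero.
\end{thm}

The proofs are in Sections \ref{sec:above} and \ref{sec:below}. The next comparison does not depend on how the estimators are scaled.

\begin{cor}[Mean field beats pseudolikelihood]\label{cor:mf}
Under the assumptions of Theorem \ref{thm:above}, the squared cosine of the angle between $\hat J_i$ and $\Js_i$ converges in probability to
\[
\frac{\beta^2}{\beta^2+(1+\beta^2)^2/(\alpha-1)+\Delta/\gamma^2}.
\]
For $\Jmf_i$ the limit is the same expression without $\Delta/\gamma^2$, and is therefore strictly larger.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:mf}]
Combine Theorem \ref{thm:above}, Theorem \ref{thm:projection}(b) and Lemma \ref{lem:closure}(c).
\end{proof}

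\paragraph{Remark.} Two questions remain open here. Theorem \ref{thm:below} excludes bounded minimizers, but it does not show that the data are exactly separable. Also, we expect the formulas to hold for all $\beta<1$, but we prove them only for $\beta<1/4$. That restriction is used in Lemma \ref{lem:geometry} and in Step 1 of Lemma \ref{lem:samples}.

\section{Proofs for Section \ref{sec:results}}

\subsection{Notation and a fixed-point lemma}

Put
\[
p=1-\delta,\qquad a^2=\frac{1-\theta}{\theta}=\frac{\alpha-1}{1+\alpha\beta^2},\qquad b^2=\frac p\delta=k\alpha-1,
\]
with $a,b>0$. Then $\omega=a^2/b^2$. By Theorem \ref{thm:projection}(a), we can write
\[
P1=\theta(1+ag_\star),\qquad Ps=\delta(s+bVs),
\]
with $g_\star\in\cG$ and a linear map $V:\cS\to\cG$. Since $\ip{PF}{PF'}=\ip F{PF'}$, the vector $g_\star$ has norm one, $V$ is an isometry, and $V\cS\perp g_\star$. Moreover,
\begin{equation}\label{eq:rangeker}
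1+ag_\star,\ \ s+bVs\ \in\operatorname{range}P,\qquad\qquad 1-g_\star/a,\ \ s-Vs/b\ \in\ker P .
\end{equation}

For a square-integrable function $h$ of a standard normal variable $z$, write $h=h_0+h_1z+\psi$ with $\psi\perp1,z$. Define
\[
\ip h{h'}_\omega=\E[hh']-(1-\omega)\,\E h\,\E h',\qquad \cC=\{h:\sqrt p\,\|h\|_\omega\le h_1\}.
\]
The norm $\|\cdot\|_\omega$ is equivalent to the $L^2$ norm, and $\cC$ is a closed convex cone. Direct expansion gives
\begin{equation}\label{eq:cone}
h_1^2-p\|h\|_\omega^2=\delta\big(h_1^2-a^2h_0^2-b^2\|\psi\|^2\big).
\end{equation}
The next argument uses a contraction of Gaussian correlations, as in \cite{bolthausen}.

\begin{lem}\label{lem:fixed}
Let $h$ be Lipschitz, with $h_1=\sqrt p\,\|h\|_\omega>0$ and $b^2\Var(dh/dz)<h_1^2$. Then there is a unit vector $z\in\cG$ with
\begin{equation}\label{eq:fixed}
h_1z=ah_0g_\star+bV\psi(z).
\end{equation}
For this $z$, we have $h(z)\in\operatorname{range}P$.
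\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
For unit $z\in\cG$ we have $\psi(z)\in\cS$. By \eqref{eq:cone}, the map $z\mapsto(ah_0g_\star+bV\psi(z))/h_1$ preserves the unit sphere of $\cG$. Let $c_j$ be the orthonormal Hermite coefficients of $\psi$, and let $\varrho=\ip z{z'}$. Then
\[
\|\psi(z)-\psi(z')\|^2=2\sum_jc_j^2(1-\varrho^j)\le2(1-\varrho)\sum_jjc_j^2=\Var(dh/dz)\,\|z-z'\|^2 .
\]
The map is therefore a contraction of a complete metric space, and it has a fixed point. There $h(z)=h_0(1+ag_\star)+\psi(z)+bV\psi(z)$, which lies in the range by \eqref{eq:rangeker}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:scalar}}\label{sec:scalar}

Let $u=(z+t)_+$. Gaussian integration by parts and the equation for $t$ give $\E[zu]=\|u\|_\omega^2=\Phi(t)$. For every $h\ge0$,
\[
h_1=\E[(z+t)h]-t\,\E h\le\ip uh_\omega\le\sqrt{\Phi(t)}\,\|h\|_\omega,
\]
with equality at $h=u$. So $\cC$ contains a nonzero $h\ge0$ if and only if $\Phi(t)\ge p$. It contains one that satisfies its defining inequality strictly if and only if $\Phi(t)>p$.

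Both $a^2$ and $b^2$ increase strictly with $\alpha$. By \eqref{eq:cone}, if $\Phi(t)\ge p$ at some $\alpha$, then $\Phi(t)>p$ at every smaller $\alpha>1$. This defines the threshold $\alpha_k$.

As $\alpha\downarrow1$, we have $p\to0$ if $k=1$. If $k=2$, then $p\to1/2$ and $t\to\infty$. Hence $\alpha_k>1$.

Suppose $\alpha_k=\infty$, and take nonnegative $h\in\cC$ with $\E h^2=1$ along a sequence $\alpha\to\infty$. By \eqref{eq:cone}, $\psi\to0$. A subsequence then converges to a nonnegative affine function, which must be the constant $1$. This contradicts $h_1^2\ge a^2h_0^2$.

At $\alpha=\alpha_2$, the function $u$ lies in the cone for $k=2$ by continuity, and it is not affine. Passing to $k=1$ decreases $b^2$ and makes its inequality strict. Hence $\alpha_2<\alpha_1$.

Now let $\alpha>\alpha_k$. As in \cite{bellec}, we solve the scalar equations through a convex problem in $L^2$, namely $\min_{h\in\cC}\E\ell(h)$. Its sublevel sets are bounded. Otherwise, normalize an unbounded sequence in $\|\cdot\|_\omega$ and take a weak limit. The limit lies in $\cC$ and has $h_1\ge\sqrt p$. It is nonnegative because $\ell(y)\ge2(-y)_+$. This contradicts $\Phi(t)<p$.

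So a minimizer $h$ exists, and it is unique by strict convexity. It is nonzero, since for small $\epsilon>0$ the function $z+\epsilon\in\cC$ is a descent direction at $0$. The function $z$ is strictly feasible. Hence there is a multiplier $\lambda\ge0$ with
\[
\ell'(h)+\lambda\Big(\sqrt p\,\frac{h-(1-\omega)h_0}{\|h\|_\omega}-z\Big)=0 .
\]
Since $\ell'<0$, we have $\lambda>0$ and the constraint is active. Setting $\sigma=\|h\|_\omega/\sqrt p$ and $\chi=\sigma/\lambda$ gives \eqref{eq:system}. Conversely, any solution of \eqref{eq:system} satisfies these optimality conditions. It therefore gives the same $h$, and $h$ determines $(\nu,\sigma,\chi)$. \qed

\subsection{Proof of Theorem \ref{thm:above}}\label{sec:above}

\emph{Step 1: the solution in the limit.} Take $h$ from Lemma \ref{lem:scalar}. Its derivative takes values in $(0,\sigma)$ and has mean $h_1=p\sigma$. Hence $b^2\Var(dh/dz)<b^2\sigma^2p\delta=h_1^2$. Lemma \ref{lem:fixed} gives $z\in\cG$ with $h=h(z)\in\operatorname{range}P$. By \eqref{eq:system}, \eqref{eq:fixed} and \eqref{eq:rangeker},
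\[
\chi\ell'(h)=-\omega h_0+\delta\sigma z-\psi=-\omega h_0(1-g_\star/a)-(\psi-V\psi/b)\in\ker P .
\]
Also $h=h_0P1/\theta+P\psi/\delta$. Theorem \ref{thm:projection} therefore gives
\begin{equation}\label{eq:candidate}
\bar J:=\cX^+(xh)=\gamma\Jmf+\delta^{-1}\cX^+(x\psi).
\end{equation}
The last term is orthogonal to $\Js$ and $\Jmf$, and has squared norm $\Delta$.

Represent $\bar J$ by matrices in $\cJ_k$. By Lemma \ref{lem:closure}(c), all but $o(n)$ of their rows satisfy the conclusions of the theorem, up to errors that vanish in probability. The spins are exchangeable. It therefore suffices to prove existence and to show that $\|\hat J_i-\bar J_i\|=o(1)$ for all but $o(n)$ rows.

\emph{Step 2: estimates at finite $n$.} Let $G$ have rows $\nabla L_i(\bar J_i)$, and let $\bar G$ be its projection onto $\cJ_k$. The array $\ell'(X\circ(\bar JX))$ represents $\ell'(h)\in\ker P$. Since $\cX^*=\cX^*\Pi$ and $\|\cX^*\|\le C\sqrt n$,
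\begin{equation}\label{eq:gradient}
\|\bar G\|_F^2=o(n)\quad\text{in probability.}
\end{equation}
By Lemma \ref{lem:closure}(c), w.h.p.\ $\|\bar J\|_F^2\le Cn$, and the set $I_0=\{i:\|\bar J_i\|>C\}$ has size $o(n)$.

By Lemma \ref{lem:geometry}(a), each $L_i$ is $C$-Lipschitz. By Lemma \ref{lem:geometry}(c),
\begin{equation}\label{eq:sparse}
L_i(w)\ge c\|w\|\quad\text{if $w_i=0$ and $w$ has at most $cn$ nonzero entries.}
\end{equation}
For $i\notin I_0$ and every vector $d$, we also have
\begin{equation}\label{eq:growth}
L_i(\bar J_i+d)-L_i(\bar J_i)-\ip{G_i}d\ge c\min(\|d\|^2,\|d\|).
\end{equation}
Indeed, Lemma \ref{lem:geometry}(b) gives $cm$ samples with $|\ip d{x^\mu}|\ge c\|d\|$. By Lemma \ref{lem:geometry}(a), at least half of them have $|\ip{\bar J_i}{x^\mu}|\le C$. For $|y|\le C$ and all $e$, we have $\ell(y+e)-\ell(y)-\ell'(y)e\ge c\min(e^2,|e|)$. The other samples contribute nonnegative terms.

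\emph{Step 3: the nodewise estimator.} Fix $\eta\in(0,1)$. By \eqref{eq:gradient} and \eqref{eq:growth}, all but $o(n)$ rows satisfy $L_i(\bar J_i+d)>L_i(\bar J_i)$ for every $d$ with $d_i=0$ and $\|d\|=\eta$. By convexity, each such row has a minimizer within distance $\eta$ of $\bar J_i$. The minimizer is unique because $\hat C\succ0$. This proves the theorem for $k=1$.

\emph{Step 4: the joint estimator.} Here a few very large rows could affect all the others, so we treat them separately. Fix $\eta\in(0,1)$ and a large integer $R$. Let $D\in\cJ_2$ satisfy $\sum_i\|D_i\|=\eta n$. For some $j\in\{1,\dots,R\}$, the row norms lying in $(R^j,R^{j+1}]$ sum to at most $n/R$. Put $T=R^{j+1}$ and $I=I_0\cup\{i:\|D_i\|>T\}$. For large $n$,
\[
|I|\le\frac{2n}T,\qquad\sum_{i\notin I}\|D_i\|^2\le\frac{2Tn}R .
\]
Let $D'$ be $D$ with its $I\times I$ block set to zero. The symmetry of $D$ gives
\begin{equation}\label{eq:cross}
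\|D'\|_F^2\le\frac{4Tn}R,\qquad\sum_{i\in I}\|D'_i\|\le\Big(|I|\sum_{i\notin I}\|D_i\|^2\Big)^{1/2}\le\frac{2n}{\sqrt R}.
\end{equation}
For $i\in I$, the vector $D_i-D_i'$ is supported on $I$. By \eqref{eq:sparse} and the Lipschitz bound,
\[
L_i(\bar J_i+D_i)-L_i(\bar J_i)\ge c\|D_i\|-C\big(1+\|\bar J_i\|+\|D'_i\|\big).
\]
The subtracted terms sum over $I$ to at most $Cn/\sqrt R$.

For $i\notin I$ we use \eqref{eq:growth}. Since $D'\in\cJ_2$, its linear terms satisfy
\[
\Big|\sum_{i\notin I}\ip{G_i}{D_i}\Big|=\Big|\ip{\bar G}{D'}-\sum_{i\in I}\ip{G_i}{D'_i}\Big|\le o(n)+\frac{Cn}{\sqrt R},
\]
by \eqref{eq:gradient} and \eqref{eq:cross}. These bounds are uniform in $D$, because $T\le R^{R+1}$.

Finally, $\min(y^2,y)\ge\eta y-\eta^2/4$ for $y\ge0$. Summing over all rows gives
\[
L(\bar J+D)-L(\bar J)\ge c\eta^2n-Cn/\sqrt R-o(n).
\]
For $R$ large, w.h.p.\ this is positive for every such $D$. By convexity, $L$ has a minimizer on $\cJ_2$ with $\sum_i\|\hat J_i-\bar J_i\|<\eta n$. It is unique because $\hat C\succ0$. Since $\eta$ was arbitrary, the theorem follows for $k=2$. \qed

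\subsection{Proof of Theorem \ref{thm:below}}\label{sec:below}

Here $\Phi(t)>p$, so $u=(z+t)_+$ satisfies $\E[zu]>\sqrt p\,\|u\|_\omega$. Choose $\epsilon>0$ so that $h=u+\epsilon$ satisfies this with equality. Since $\Phi(t)>p$, we also have
\[
b^2\Var(dh/dz)=b^2\Phi(t)(1-\Phi(t))<\Phi(t)^2=h_1^2 .
\]
By Lemma \ref{lem:fixed}, the range of $P$ contains a variable $h\ge\epsilon$.

Let $\bar J=\cX^+(xh)$. For every $R>0$, Lemma \ref{lem:closure}(a) gives $\E L(R\bar J)/n\to\E\ell(Rh)\le\ell(R\epsilon)$. Letting $R\to\infty$ proves the first claim.

By Jensen's inequality and Lemma \ref{lem:geometry}(a), $L_i(w)\ge\ell(CK)>0$ whenever $\|w\|\le K$. So only $o(n)$ of the rows $\hat J_i$ can exist and have norm at most $K$. Exchangeability gives the second claim. \qed

\end{document}
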